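# On the Horizon-Free Convergence of Policy Mirror Descent: A Classification of Temporal Difference Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discounted problems, policy mirror descent (PMD) has essentially the same guarantee whether its critic is exact, multi-step, or a single temporal difference (TD) backup. This guarantee degenerates as the discount factor tends to one. We determine which critics admit a guarantee that does not. We consider finite MDPs, exact synchronous backups, and critics that average $N$-fold backups over a distribution of $N$ with finite mean. Let $R$ be the span of the initial critic error plus the initial Bregman distance divided by the step size.

For a one-step critic with learning rate $\alpha\in(0,1)$, the per-step suboptimality of the last policy after $T+1$ updates is at most $R/\sqrt{1+\alpha(1-\alpha)T/2}$, for every mirror map, constant step size and initialization. The bound holds for all discount factors, and for the average reward whenever the optimal gain is state independent. It needs no mixing assumption and is tight up to an absolute constant. For every other critic in the family, the worst-case ratio of suboptimality to $R$, taken over MDPs, mirror maps, step sizes and initializations, stays bounded away from zero. If $\mathbb E N>1$, or if evaluation is exact, the Euclidean mirror map with a large step size already fails. Finally, the entropy mirror map with a one-step critic and $\alpha\asymp T^{-1/3}$ attains $\tilde O(RT^{-2/3})$, a rate that value iteration cannot guarantee with any constant relaxation.

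## 1 Introduction

Sequential decision problems in reinforcement learning are commonly described by a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$. For $\gamma<1$, let $V^\pi(s)$ be the expected discounted return of a policy $\pi$ from state $s$. To compare different horizons we measure reward per step:
$$
J^\pi(s)=(1-\gamma)V^\pi(s)\quad(\gamma<1),\qquad 
J^\pi(s)=\lim_{n\to\infty}\frac1n\,\mathbb E\Big[\sum_{t<n}r(s_t,a_t)\,\Big|\,s_0=s,\pi\Big]\quad(\gamma=1).
$$
The goal is to approach $J^*=\max_\pi J^\pi$.

Policy mirror descent [11, 21] improves the policy by the proximal step
$$
\pi_{k+1}(\cdot|s)=\arg\max_{p\in\Delta(\mathcal A)}\big\{\eta\langle p,Q^k(s,\cdot)\rangle-D_h(p,\pi_k(\cdot|s))\big\},\tag{1}
$$
where $\eta>0$ and $D_h$ is the Bregman divergence of a mirror map $h$. Classical PMD takes $Q^k=Q^{\pi_k}$. Liu, Li and Wei [16] analyzed TD-PMD, in which $Q^k$ comes from a critic that receives one Bellman backup per iteration. They proved that it has essentially the same $O(1/T)$ bound as classical PMD, and stated analogous bounds for TD($n$) and TD($\lambda$) critics.

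### 1.1 Motivation and contributions

These results suggest that the amount of evaluation hardly matters. However, for rewards in $[0,1]$, all the resulting bounds on $J^*-J^{\pi_T}$ contain the term $1/((1-\gamma)(T+1))$; see [16, Theorem 3.6]. They are uninformative until the number of iterations reaches the horizon, and they have no limit at $\gamma=1$. This leads to the following questions.

> *Does TD-PMD converge at a rate that is independent of the horizon and of all mixing properties? If so, for which critics?*

We answer both questions for finite MDPs with exact synchronous backups. When $\gamma=1$, we assume throughout that the optimal gain is state independent.

> *Among mixtures of $N$-fold backups with $\mathbb EN<\infty$, a horizon-free guarantee that is uniform over mirror maps and step sizes holds exactly for the one-step critic with a learning rate strictly between zero and one.*

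The guarantees are expressed through the initial distance $R$ defined in (3). The contributions are as follows.

**Horizon-free convergence of the damped one-step critic.** With critic learning rate $\alpha\in(0,1)$, we prove
$$\|J^*-J^{\pi_{T+1}}\|_\infty\le \frac{R}{\sqrt{1+\alpha(1-\alpha)T/2}}$$
for every mirror map, constant step size and initialization (Theorem 3.4). The Euclidean mirror map shows that this is tight up to a factor $\sqrt{24}$ (Proposition 3.5).

**A faster rate for TD-NPG.** For the entropy mirror map, the choice $\alpha=\frac12T^{-1/3}$ gives $O(RT^{-2/3}\log T)$ (Theorem 3.6). The exponent $2/3$ is sharp in the sense of Proposition 3.7. Value iteration with a constant relaxation cannot guarantee better than order $T^{-1/2}$, so here the mirror step is polynomially faster than the greedy step in the worst case.

**Failure of every other critic.** Any positive weight on two or more backups destroys the uniform guarantee (Theorem 4.1), which completes the classification (Theorem 4.2). The general counterexample uses a mirror map built for the instance. When $\mathbb EN>1$, which includes TD($n$) for $n\ge2$ and TD($\lambda$) for $\lambda\in(0,1)$, the Euclidean map with a large step size suffices. The same is true for exact evaluation (Theorem 4.3).

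### 1.2 Related works

**Discounted PMD and TD-PMD.** Dimension-free rates with exact evaluation are established in [1, 10, 11, 21]. Mirror descent with partial evaluation appears in [9], and its last iterate is analyzed in [16]. Later work treats Markov data with a critic learning rate [15] and regularized objectives [6]. These analyses depend on $\gamma<1$.

**Average-reward PMD.** The rates in [2, 14] assume ergodicity or uniform mixing, and involve mixing times or distribution mismatch coefficients. Lee and Ryu [13] treat multichain MDPs by clipping the policies, with a mismatch coefficient that depends on the clipping level. Our upper bounds contain none of these quantities.

**Relaxed value iteration.** With a greedy actor and $\gamma=1$, the damped one-step scheme is the Krasnosel'skiĭ–Mann iteration of a nonexpansive map. Its $O(1/\sqrt T)$ rate is due to Baillon and Bruck [4] and to Cominetti, Soto and Vaisman [7], and was applied to MDPs in [12]. That theory does not cover (1), because the actor has memory and the critic does not iterate a fixed map. Theorem 3.4 extends the rate to all mirror descent actors. Anchoring the iteration, which changes the algorithm, gives $O(1/T)$ for value iteration [12]. We do not claim that TD-PMD is the fastest planning method.

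| Method (constant steps) | Setting | Rate | Main problem constant |
|---|---|---|---|
| PMD [21], TD-PMD [16] | $\gamma<1$ | $1/T$ | $1/(1-\gamma)$ |
| PMD [2] | ergodic | $1/T$ | mismatch |
| Clipped PMD [13] | multichain, clipped comparator | $1/T$ | mismatch |
| Relaxed value iteration [12] | weakly communicating | $1/\sqrt T$ | initial error |
| Damped TD-PMD (here) | $\gamma<1$, or constant optimal gain | $1/\sqrt T$ | $R$ |
| TD-NPG, tuned $\alpha$ (here) | same | $T^{-2/3}\log T$ | $R$ |

**Ideas taken from earlier work.** Shift invariance is used as in [16]. Comparing a window of iterates with its first element comes from Shamir and Zhang [18]. Bounding a recursion by a random walk follows the spirit of [7], although our recursion and walk are different. The averaging effect of entropy updates is known from [3, 20]. Choosing the mirror map by interpolation, as part of a hard instance, follows Dragomir et al. [8]. Chains on which policy iteration corrects one state at a time are classical; compare [10].

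### 1.3 Outline of this paper

Section 2 defines the algorithm and the worst-case ratio. Section 3 analyzes the one-step critic, and Section 4 treats all other critics. Section 5 concludes. The proofs are in the appendices.

## 2 Preliminary

**More about MDP.** The sets $\mathcal S$ and $\mathcal A$ are finite, the rewards are real, and $\gamma\in[0,1]$. Write
$$\mathcal T^\pi V=r^\pi+\gamma P^\pi V,\qquad \mathcal TV=\max_\pi\mathcal T^\pi V,\qquad \operatorname{sp}(V)=\max_sV(s)-\min_sV(s).$$
Vector inequalities are entrywise, and scalars are identified with constant vectors.

For $\gamma<1$, $V^*$ is the optimal value function. For $\gamma=1$ we assume that $J^*$ is constant across states, as it is in every weakly communicating MDP. Then $\mathcal TV^*=V^*+J^*$ has a solution [17, Chapters 8–9], and $V^*$ denotes any solution. In both cases, $\pi^*$ is any policy with $\mathcal T^{\pi^*}V^*=\mathcal TV^*$.

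**Formal description of TD-PMD with a general critic.** The mirror map $h$ is of Legendre type, and each $\pi_0(\cdot|s)$ lies in the relative interior of its domain. We abbreviate $D_h(\pi(\cdot|s),\pi'(\cdot|s))$ to $D^\pi_{\pi'}(s)$. Let $N$ be a random variable in $\{0,1,2,\dots\}$ with finite mean.

> **Algorithm 1.** Given $V^0$, $\pi_0$ and $\eta>0$, repeat for $k=0,1,\dots$:
>
> 1. Set $Q^k(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^k(s')$ and compute $\pi_{k+1}$ by (1).
> 2. Set $V^{k+1}=\sum_{n\ge0}\Pr(N=n)\,(\mathcal T^{\pi_{k+1}})^nV^k$.

The algorithm is deterministic. Such mixtures are standard in optimistic policy iteration [19]. The case $N\equiv1$ is the algorithm of [16], $N\equiv n$ is TD($n$), and a geometric $N$ gives TD($\lambda$). For $N\sim\mathrm{Bernoulli}(\alpha)$, step 2 becomes
$$
V^{k+1}=(1-\alpha)V^k+\alpha\,\mathcal T^{\pi_{k+1}}V^k.\tag{2}
$$
We call this critic *damped* if $0<\alpha<1$. As in [16], TD-PQA and TD-NPG refer to $h(p)=\frac12\|p\|_2^2$ and $h(p)=\sum_ap_a\log p_a$.

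**The worst-case ratio.** Define
$$
R=B+\delta,\qquad B=\operatorname{sp}(V^*-V^0),\qquad \delta=\|D^{\pi^*}_{\pi_0}\|_\infty/\eta.\tag{3}
$$
For example, TD-NPG with $V^0=0$ and uniform $\pi_0$ has $R\le\operatorname{sp}(V^*)+\log|\mathcal A|/\eta$. Let
$$
\Phi_N(T)=\sup\frac{\|J^*-J^{\pi_{T+1}}\|_\infty}{R}.
$$
The supremum runs over all MDPs, discount factors, pairs $(V^*,\pi^*)$, mirror maps, step sizes and initializations as above with $0<R<\infty$. We call the critic *horizon-free* if $\Phi_N(T)\to0$.

## 3 Convergence with a One-Step Critic

Throughout this section the critic is (2). Unless stated otherwise, $\alpha\in(0,1)$. We write $\beta=1-\alpha$.

### 3.1 Horizon-free sublinear convergence

The analysis in [16] shifts $V^0$ until the critic sequence is monotone. The required shift can grow like $1/(1-\gamma)$, so we need a different argument.

By Lemma A.2 it suffices to study the *normalized case*
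$$
\gamma=1,\qquad J^*=0,\qquad 0\le V^0-V^*\le B.
$$
Let $Y^k=\mathcal T^{\pi_{k+1}}V^k$ be the TD target, and define the window sums
$$
W^j_\ell=\sum_{k=0}^{\ell-1}\big(Y^{j+k}-V^j\big),\qquad j\ge0,\ \ell\ge1.
$$
The vector $W^T_1$ is the Bellman residual of $\pi_{T+1}$ at $V^T$, so a lower bound on it gives a lower bound on $J^{\pi_{T+1}}$. Windows starting at time zero are controlled by comparison with $\pi^*$.

**Lemma 3.1.** *In the normalized case, $W^0_\ell\ge-\ell R$ for all $\ell\ge1$.*

For later windows, the divergence to $\pi^*$ is not controlled. We compare instead with the first policy of the window, which costs no divergence. The resulting inequality involves only windows that start one step earlier. Let $a_\ell=\beta\ell/(\ell+1)$.

**Lemma 3.2.** *In the normalized case, for all $j\ge0$ and $\ell\ge1$,*
$$
W^{j+1}_\ell\ \ge\ a_\ell W^j_{\ell+1}+(1-a_\ell)\,P^{\pi_{j+1}}\sum_{i=0}^{\ell-1}\alpha\beta^i\,W^j_{\ell-i}.
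$$

The coefficients define a killed random walk on the window length, with operator
$$
\mathcal Lf(\ell)=a_\ell f(\ell+1)+(1-a_\ell)\sum_{i=0}^{\ell-1}\alpha\beta^if(\ell-i).
$$
This walk depends on neither the MDP nor the actor. It preserves a quadratic function of the length, while the expected length decays.

**Lemma 3.3.** *Let $u(\ell)=\ell$ and $v_T=(\mathcal L^Tu)(1)$. Then $\mathcal Lu\le u$ and $v_T\le(1+\alpha\beta T/2)^{-1/2}$.*

Combining the three lemmas gives the main upper bound. The proofs are in Appendix B.

**Theorem 3.4 (Horizon-free convergence).** *Consider Algorithm 1 with the critic (2), where $\alpha\in(0,1)$. Let $\gamma<1$, or let $\gamma=1$ with $J^*$ constant. For every mirror map, every $\eta>0$, every initialization $\{V^0,\pi_0\}$ and every $T\ge0$,*
$$
\|J^*-J^{\pi_{T+1}}\|_\infty\le\frac{\operatorname{sp}(V^*-V^0)+\|D^{\pi^*}_{\pi_0}\|_\infty/\eta}{\sqrt{1+\alpha(1-\alpha)T/2}}.
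$$

**Remark 3.1.** The iterates may be periodic or have several recurrent classes, and $\alpha=1/2$ works without any knowledge of the MDP. For fixed $\gamma<1$ and $T\to\infty$, the $O(1/T)$ bound of [16] decays faster. Theorem 3.4 addresses long and infinite horizons.

**Remark 3.2.** The proof does not use the optimality of $\pi^*$. For $\gamma<1$ and any policy $\pi$, it gives the same upper bound on $J^\pi-J^{\pi_{T+1}}$, with $(V^\pi,\pi)$ in place of $(V^*,\pi^*)$.

The dependence on both $T$ and $\alpha$ is sharp. By *relaxed value iteration* we mean (2) with $\pi_{k+1}$ greedy for $Q^k$; for it we set $R=B$.

**Proposition 3.5.** *Let $\alpha\in[0,1]$, $T\ge0$ and $0<c<(1+12\alpha\beta T)^{-1/2}$. There are a communicating two-action MDP with $\gamma=1$ and rewards in $[0,1]$, and an initialization with $R=1$, on which $\|J^*-J^{\pi_{T+1}}\|_\infty\ge c$. This holds for TD-PQA with every sufficiently large $\eta$, and for relaxed value iteration.*

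### 3.2 Faster convergence of TD-NPG

The policy of TD-NPG depends on the sum of all past critics. It can therefore be certified by the averaged critic instead of the last one. The cost is the total movement of the actor, which the residual bound behind Theorem 3.4 controls.

**Theorem 3.6.** *In the setting of Theorem 3.4, consider TD-NPG with $\alpha\in(0,1/2]$. For every $\eta>0$ and $T\ge1$,*
$$
\|J^*-J^{\pi_T}\|_\infty\le R\left(\frac{2+\log T}{\alpha T}+4\sqrt{\frac\alpha T}\right).
$$
*In particular, $\alpha=\frac12T^{-1/3}$ gives the bound $(7+2\log T)\,R\,T^{-2/3}$.*

By Proposition 3.5, the worst-case ratio of relaxed value iteration is at least $(1+3T)^{-1/2}$ for every constant $\alpha$. TD-NPG improves on this polynomially, at the same order of cost per iteration. No other constant learning rate improves the exponent over the second half of the run.

**Proposition 3.7.** *For every $\alpha\in(0,1)$ and $T\ge1$, there are a communicating MDP with $\gamma=1$, an initialization with $R>0$ (with $\pi_0$ not necessarily uniform), a step size, and an index $k\in(T/2,T]$ such that TD-NPG satisfies $\|J^*-J^{\pi_{k+1}}\|_\infty\ge RT^{-2/3}/100$.*

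Theorem 3.6 is proved in Appendix B, and the two propositions in Appendix C.

## 4 Critics with More Than One Step

### 4.1 Classification of the horizon-free critics

The obstruction can be seen on a chain. An error in $V^0$ forms a ramp that travels along the chain, and the slope of the ramp can make a costly self-loop look attractive. A damped one-step critic flattens the ramp by diffusion. With a multi-step critic and a suitable actor, the two ends of the ramp travel at the different speeds $\Pr(N\ge1)$ and $\mathbb EN$. The ramp then lengthens, and its slope survives.

**Theorem 4.1.** *Suppose that $\mathbb EN<\infty$ and $\Pr(N\ge2)>0$. There is $C_N<\infty$ such that, for every $T\ge0$, some communicating MDP, smooth strongly convex mirror map and initialization give, with $\eta=1$,*
$$
0<R\le C_N,\qquad \|J^*-J^{\pi_{T+1}}\|_\infty\ge1/2.
$$
*This holds at $\gamma=1$ and at all $\gamma<1$ sufficiently close to one, depending on $T$.*

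If $\Pr(N\ge2)=0$, then $N$ is Bernoulli. Theorem 3.4, Proposition 3.5 and Theorem 4.1 therefore cover every case.

**Theorem 4.2 (Classification).** *A critic with $\mathbb EN<\infty$ is horizon-free if and only if $N\sim\mathrm{Bernoulli}(\alpha)$ with $0<\alpha<1$. In that case*
$$
\frac1{\sqrt{1+12\alpha(1-\alpha)T}}\le\Phi_N(T)\le\frac1{\sqrt{1+\alpha(1-\alpha)T/2}}.
$$
*In every other case, $\inf_T\Phi_N(T)>0$.*

**Remark 4.1.** The classification concerns guarantees that are proportional to $R$ and uniform over mirror maps. In Theorem 4.1, the mirror map depends on $T$, and the range of the rewards can be of order $T$. The theorem does not assert that each individual mirror map fails.

### 4.2 Failure of TD-PQA with common critics

For the usual multi-step critics, neither a special mirror map nor large rewards are needed.

**Theorem 4.3.** *Consider TD-PQA with either*

*(a) a critic satisfying $1<\mathbb EN<\infty$, or*

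*(b) exact evaluation, $V^{k+1}=V^{\pi_{k+1}}$.*

*There is $c>0$, depending only on the critic, with the following property. For every $T\ge0$, there are a communicating two-action MDP with rewards in $[0,1]$ and $\operatorname{sp}(V^*)=0$, and an initialization with $R\le1$, such that $\|J^*-J^{\pi_{T+1}}\|_\infty\ge c$ for all sufficiently large $\eta$. In (a), $\gamma=1$. In (b), $\gamma<1$ depends on $T$.*

On these same instances, the critic (2) with $\alpha=1/2$ has error at most $(1+T/8)^{-1/2}$ for every $\eta$. Theorems 4.1 and 4.3 are proved in Appendix D.

## 5 Conclusion and future work

We have classified the mixtures of Bellman backups for which PMD has a horizon-free guarantee uniformly over mirror maps. Only the damped one-step critic qualifies, and its worst-case rate is $\Theta(R/\sqrt T)$ for fixed $\alpha$. One-step evaluation thus has a worst-case advantage over exact evaluation, beyond its lower cost.

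We have not determined the worst-case rate of TD-NPG with multi-step critics. It would also be useful to extend the window recursion to sampled and asynchronous backups.

## A Useful lemmas

**Lemma A.1 (Three-point inequality [5, 21]; see [16, Lemma A.4]).** *For every policy $\pi$ with finite divergence from $\pi_k$, the update (1) satisfies*
$$
\eta\,\big(\mathcal T^{\pi_{k+1}}V^k-\mathcal T^\pi V^k\big)\ge D^{\pi_{k+1}}_{\pi_k}+D^\pi_{\pi_{k+1}}-D^\pi_{\pi_k}.
$$

For TD-NPG this is an equality, because $\eta Q^k(s,\cdot)$ and $\log(\pi_{k+1}/\pi_k)(\cdot|s)$ differ by a constant. For any mirror map, summing over $\ell$ iterations and dropping nonnegative terms gives
$$
\sum_{k=j}^{j+\ell-1}\big(Y^k-\mathcal T^\pi V^k\big)\ge-D^\pi_{\pi_j}/\eta.\tag{4}
$$

We also use the following certificate for $\gamma=1$:
$$
\mathcal T^\pi V\ge V+c\quad\Longrightarrow\quad J^\pi\ge c.\tag{5}
$$
To see this, iterate the hypothesis $n$ times, divide by $n$, and let $n\to\infty$. The same argument applies with both inequalities reversed.

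**Lemma A.2.** *It suffices to prove Theorems 3.4 and 3.6 in the normalized case.*

*Proof.* The update (1) is unchanged when a constant is added to $Q^k$.

Let $\gamma<1$ and fix a state $s_0$. Consider the undiscounted MDP with kernel $\gamma P(\cdot|s,a)+(1-\gamma)\mathbf 1_{\{s_0\}}$. Its Bellman operators are
$$\tilde{\mathcal T}^\pi V=\mathcal T^\pi V+(1-\gamma)V(s_0).$$
Run the algorithm on both MDPs from $\{V^0,\pi_0\}$. By induction, the two critics differ by a constant and the policies coincide.

Since $\tilde{\mathcal T}^\pi V^\pi=V^\pi+J^\pi(s_0)$, the gain of $\pi$ in the new MDP is $J^\pi(s_0)$. Also $\tilde{\mathcal T}V^*=\tilde{\mathcal T}^{\pi^*}V^*=V^*+J^*(s_0)$, so $R$ is unchanged. As $s_0$ is arbitrary, the case $\gamma=1$ implies the case $\gamma<1$.

For $\gamma=1$, subtracting $J^*$ from all rewards changes neither the policies nor their errors. Finally, a constant may be added to $V^*$ so that $\min_s(V^0-V^*)(s)=0$. ∎

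**Lemma A.3.** *An integer-valued random variable $X$ with finite variance satisfies $\max_i\Pr(X=i)\ge(1+12\operatorname{Var}X)^{-1/2}$.*

*Proof.* Let $m$ be the maximum. Let $X'$ be $X$ plus an independent uniform variable on $[0,1]$. Its density is at most $m$, so $\Pr(|X'-\mathbb EX'|>t)\ge1-2mt$. Hence
$$\operatorname{Var}X+\tfrac1{12}=\operatorname{Var}X'\ge\int_0^{1/(2m)}2t(1-2mt)\,dt=\frac1{12m^2}.\qquad∎$$

## B Proofs of the upper bounds in Section 3

We work in the normalized case and assume $R<\infty$.

### B.1 Proof of Lemma 3.1

Let $A_\ell=\sum_{k<\ell}(V^k-V^*)$ and $A'_\ell=\sum_{k<\ell}(Y^k-V^*)$. Apply (4) with $j=0$ and $\pi=\pi^*$. Since $\mathcal T^{\pi^*}V^*=V^*$, this gives the first relation below, and (2) gives the second:
$$
A'_\ell\ge P^{\pi^*}A_\ell-\delta,\qquad A_{\ell+1}=(V^0-V^*)+\beta A_\ell+\alpha A'_\ell.
$$
Starting from $A_1\ge0$, induction yields $A_\ell\ge-(\ell-1)\delta$ and $A'_\ell\ge-\ell\delta$. Therefore
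$$W^0_\ell=A'_\ell-\ell(V^0-V^*)\ge-\ell R.\qquad∎$$

### B.2 Proof of Lemma 3.2

Define
$$
F^j_\ell=\sum_{k=1}^\ell(V^{j+k}-V^j),\qquad G^j_\ell=\sum_{k=1}^\ell(Y^{j+k}-Y^j).
$$
First,
$$
W^{j+1}_\ell=a_\ell W^j_{\ell+1}+(1-a_\ell)G^j_\ell.\tag{6}
$$
Indeed, both sides equal $\sum_{k=1}^\ell Y^{j+k}-\beta\ell V^j-\alpha\ell Y^j$. For the left side this follows from (2), and for the right side from $a_\ell(\ell+1)=\beta\ell$.

Second, apply (4) from iteration $j+1$ with $\pi=\pi_{j+1}$. The divergence vanishes. Subtracting $\ell Y^j=\ell\,\mathcal T^{\pi_{j+1}}V^j$ gives
$$
G^j_\ell\ge P^{\pi_{j+1}}F^j_\ell.\tag{7}
$$

Third, (2) gives $V^{j+k}-V^j=\beta(V^{j+k-1}-V^j)+\alpha(Y^{j+k-1}-V^j)$. Summing over $k$ yields $F^j_\ell=\beta F^j_{\ell-1}+\alpha W^j_\ell$ with $F^j_0=0$. Thus
$$
F^j_\ell=\sum_{i=0}^{\ell-1}\alpha\beta^iW^j_{\ell-i}.\tag{8}
$$
Substituting (7) and (8) into (6) proves the lemma. ∎

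### B.3 Proof of Lemma 3.3

For a function $f$, let $\hat f(\ell)=\sum_{i<\ell}\alpha\beta^if(\ell-i)$. It is determined by $\hat f(0)=0$ and $\hat f(\ell)=\beta\hat f(\ell-1)+\alpha f(\ell)$. Let $w(\ell)=\ell+\alpha\ell(\ell-1)/2$. Substitution in this recursion verifies
$$
\hat w(\ell)=\frac{\alpha\ell(\ell+1)}2,\qquad \hat u(\ell)=\ell-\frac\beta\alpha(1-\beta^\ell).
$$
Using $1-a_\ell=(1+\alpha\ell)/(\ell+1)$, we obtain
$$
\mathcal Lw(\ell)=\beta\ell\Big(1+\frac{\alpha\ell}2\Big)+(1+\alpha\ell)\frac{\alpha\ell}2=w(\ell),
\qquad
(u-\mathcal Lu)(\ell)=\frac{\beta\,[1-(1+\alpha\ell)\beta^\ell]}{\alpha(\ell+1)}.
$$

Put $z=2-\alpha+\alpha\ell=2w(\ell)/\ell$. Since $\sqrt\beta\le(2-\alpha)/2$, Bernoulli's inequality gives
$$\beta^{-\ell/2}\ge1+\frac{\ell\alpha}{2-\alpha}=\frac z{2-\alpha}.$$
Hence
$$
1-(1+\alpha\ell)\beta^\ell\ge\frac{z^2-(2-\alpha)^2(1+\alpha\ell)}{z^2}=\frac{\alpha^2\ell(\ell+2-\alpha)}{z^2}\ge\frac{\alpha^2\ell(\ell+1)}{z^2}.
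$$
It follows that
$$
u-\mathcal Lu\ge\frac{\alpha\beta}4\,\frac{u^3}{w^2}\ge0.\tag{9}
$$

The functional $\nu_j(f)=(\mathcal L^jf)(1)$ is a nonnegative measure with finite support, and $\nu_j(w)=w(1)=1$. In particular $v_j=\nu_j(u)>0$. Jensen's inequality for the probability measure $w\,d\nu_j$ gives $\nu_j(u^3/w^2)\ge v_j^3$. By (9),
$$v_{j+1}\le v_j\big(1-\alpha\beta v_j^2/4\big).$$
Since $(1-x)^{-2}\ge1+2x$ on $[0,1)$, we get $v_{j+1}^{-2}\ge v_j^{-2}+\alpha\beta/2$. The claim follows from $v_0=1$. ∎

### B.4 Proof of Theorem 3.4

The coefficients in Lemma 3.2 are nonnegative and $P^{\pi_{j+1}}$ is stochastic. Induction from Lemma 3.1 therefore gives
$$
W^j_\ell\ge-R\,(\mathcal L^ju)(\ell)\qquad\text{for all }j\ge0,\ \ell\ge1.\tag{10}
$$
In particular, $\mathcal T^{\pi_{T+1}}V^T-V^T=W^T_1\ge-Rv_T$. By (5), $J^{\pi_{T+1}}\ge-Rv_T$. Lemma 3.3 completes the proof. ∎

### B.5 Proof of Theorem 3.6

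**Step 1: the critic falls by at most a logarithm.** By (10) and $\mathcal Lu\le u$, we have $W^j_\ell\ge-R\ell$. Then (8) gives $F^j_\ell\ge-R\ell$.

Let $M_\ell=\frac1{\ell+1}\sum_{k=T-\ell}^TV^k$, so that $M_0=V^T$. Then
$$
M_{\ell-1}-M_\ell=\frac{F^{T-\ell}_\ell}{\ell(\ell+1)}\ge-\frac R{\ell+1},\qquad M_{T-1}-V^0=\frac{F^0_T}T\ge-R.
$$
Adding these inequalities for $1\le\ell\le T-1$ yields $V^T-V^0\ge-R(1+\log T)$.

**Step 2: the movement of the actor.** Let $E=\eta^{-1}\sum_{k<T}D^{\pi_{k+1}}_{\pi_k}$. Lemma A.1 with $\pi=\pi^*$ gives
$$\eta^{-1}D^{\pi_1}_{\pi_0}\le Y^0-\mathcal T^{\pi^*}V^0+\delta\le Y^0-V^*+\delta.$$
For $k\ge1$, Lemma A.1 with $\pi=\pi_k$, followed by (10), gives
$$
\eta^{-1}D^{\pi_{k+1}}_{\pi_k}\le Y^k-\mathcal T^{\pi_k}V^k=Y^k-Y^{k-1}-\alpha P^{\pi_k}W^{k-1}_1\le Y^k-Y^{k-1}+\alpha Rv_{k-1}.
$$
Since $\mathcal TV^*=V^*$, induction shows that $V^k$ and $Y^k$ are at most $V^*+B$. Also $v_k\le2/\sqrt{\alpha k}$ for $k\ge1$, because $\beta\ge1/2$. Summing,
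$$
E\le R+\alpha R\big(1+4\sqrt{T/\alpha}\big)\le R\big(2+4\sqrt{\alpha T}\big).
$$

**Step 3: the averaged critic.** Sum the equality case of Lemma A.1 over $k<T$, with $\pi=\pi_T$:
$$\sum_{k<T}(Y^k-\mathcal T^{\pi_T}V^k)=E-D^{\pi_T}_{\pi_0}/\eta\le E.$$
For $\bar V=\frac1T\sum_{k<T}V^k$, this gives
$$
T(\mathcal T^{\pi_T}\bar V-\bar V)\ge\sum_{k<T}(Y^k-V^k)-E=\frac{V^T-V^0}\alpha-E.
$$
Insert Steps 1 and 2, use $2\le1/\alpha$, and apply (5). ∎

## C Proofs of the lower bounds in Section 3

**Conventions for Appendices C and D.** We specify nonnegative *costs* $-r(s,a)$, and every state has an action of zero cost. Thus $J^*=0$, and we take $V^*=0$. Adding one to all rewards changes neither the policies nor their errors, so costs in $[0,1]$ correspond to rewards in $[0,1]$.

Write $U^k=-V^k$, and call $-Q^k(s,a)$ the *price* of an action. On a chain $\{0,1,2,\dots\}$, the action *descend* has zero cost and moves from $i$ to $\max(i-1,0)$. A *loop* stays in place. A policy that takes a loop of cost $c$ with probability one at some state has error at least $c$. Set
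$$d^k_i=U^k(i-1)-U^k(i)\quad(i\ge1),\qquad d^k_i=0\quad(i\le0).$$

With two actions whose prices differ by $g\ge0$, TD-PQA raises the probability of the cheaper one by $\eta g/2$, capped at one.

### C.1 Proof of Proposition 3.5

Let $X_k\sim\mathrm{Bin}(k,\alpha)$, and let $n-1$ be a mode of $X_T$. By Lemma A.3, $m:=\Pr(X_T=n-1)>c$.

Use the chain $\{0,\dots,n\}$. The first action descends. The second action is a loop of cost $c$ at state $n$, a move to $n$ of cost one at state $0$, and a copy of the first action elsewhere. Let $U^0=\mathbf 1_{\{0\}}$, and let $\pi_0=\pi^*$ take the first action. Then $R=1$.

Since $U^k\ge0$, the second action at state $0$ is never cheaper, and $U^k(0)=1$ for all $k$. It follows that $d^k_i=\Pr(X_k=i-1)$ for $i<n$.

Euclidean divergences on the simplex are at most one. By Lemma A.1, the expected price under $\pi_{k+1}$ at state $n$ exceeds the price of descending by at most $1/\eta$. Hence
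$$d^{k+1}_n\ge\beta d^k_n+\alpha d^k_{n-1}-\alpha/\eta.$$
By induction, $d^k_n\ge\Pr(X_k=n-1)-1/\eta$.

At iteration $T$, the loop is therefore cheaper by at least $m-c-1/\eta$. If $\eta\ge3/(m-c)$, then $\pi_{T+1}$ loops with probability one. For a greedy actor, the same argument applies without the terms $1/\eta$. ∎

### C.2 Proof of Proposition 3.7

Let $X_k\sim\mathrm{Bin}(k,\alpha)$, with mode $n_k=\lfloor(k+1)\alpha\rfloor$. We use a decision state $z$ and a path of states $-T,\dots,n$. On the path, all actions move down one state at zero cost, and $-T$ leads to $z$. At $z$, action $i\in\{0,\dots,n\}$ moves to state $i$ at zero cost, and one more action is a loop of cost $c$. Let $U^0=1$ on the path states $i\le0$, and $U^0=0$ elsewhere. For $k\le T$, the price of action $i$ is then $\Pr(X_k\ge i)$.

Take $\pi_0(a|z)\propto e^{-\eta\theta_a}$, where $\theta_a\ge0$ and $\theta_0=0$. Let $\pi^*$ choose action $0$ at $z$ and agree with $\pi_0$ elsewhere. Then $R\to1$ as $\eta\to\infty$.

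Let $S_k(a)$ be $\theta_a$ plus the prices of $a$ at iterations $0,\dots,k$, so that $\pi_{k+1}(a|z)\propto e^{-\eta S_k(a)}$. By induction on $k$, as $\eta\to\infty$ the run converges to the run that selects the minimizer of $S_k$, as long as these minimizers are unique. If the limiting run selects the loop at iteration $k$, the error of $\pi_{k+1}$ tends to $c$, because excursions from $z$ have bounded length. It suffices to arrange this for some $k\in(T/2,T]$ and some $c>T^{-2/3}/100$.

**Case $\alpha^3T\le10^4$.** Take $n=0$, $\theta\equiv0$ and $c=1/(2+2\alpha T)\ge T^{-2/3}/46$. While the loop is selected, its price is $c(1+\alpha k)\le1/2$. The other action has price one. So the loop is selected through iteration $T$.

**Case $\alpha^3T>10^4$.** Take $n=n_T+1$ and $c=\sqrt{\alpha/T}/100>T^{-2/3}/100$. Put $\sigma=(1+12\alpha T)^{-1/2}$. For $0\le i\le n_T$, let $t_i$ be the first $k$ with $n_k=i$. These times are strictly increasing, and $\Pr(X_{t_i}=i)\ge\sigma$ by Lemma A.3. Set
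$$
\theta_{i+1}=\theta_i+\sum_{j\le t_i}\Pr(X_j=i)-\sigma/2.
$$
Then $S_k(i+1)-S_k(i)$ is at least $\sigma/2$ for $k<t_i$, and at most $-\sigma/2$ for $k\ge t_i$.

First run the limiting process without the loop. Its unique minimizer at iteration $k$ is $n_k+1$, and $U^k(z)\in[0,1]$. Define
$$\Gamma_k=\min_iS_k(i)-\sum_{j\le k}\big(c+U^j(z)\big),\qquad\Gamma_{-1}=0.$$
By (2),
$$
\Gamma_k-\Gamma_{k-1}=I_k-c+\frac{U^{k+1}(z)-U^k(z)}\alpha,\qquad I_k:=S_{k-1}(n_k+1)-\min_iS_{k-1}(i)\ge0.
$$
We have $I_k\ge\sigma/2$ at each time $t_i$, and at least $\alpha T/2-1$ of these times lie in $(T/2,T]$. Thus, for $-1\le l\le T/2$,
$$
\Gamma_T-\Gamma_l\ge\Big(\frac{\alpha T}2-1\Big)\frac\sigma2-c(T+1)-\frac1\alpha\ge\sqrt{\alpha T}\Big(\frac1{20}-\frac2{100}-\frac1{100}\Big)>0.
$$
Choose $\theta_{\rm loop}$ strictly between $\max_{-1\le l\le T/2}\Gamma_l$ and $\Gamma_T$, and different from every $\Gamma_k$. The loop first becomes the minimizer at the first $k$ with $\Gamma_k>\theta_{\rm loop}$. This $k$ lies in $(T/2,T]$. ∎

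## D Proofs for results in Section 4

Let $\gamma=1$. Let $b^k_i$ be the expected price under $\pi_{k+1}$ at state $i$, minus $U^k(i)$. Telescoping the powers of the Bellman operator gives
$$
U^{k+1}-U^k=\sum_{j\ge0}\Pr(N>j)\,(P^{\pi_{k+1}})^jb^k.\tag{11}
$$
Suppose that $\pi_{k+1}$ loops at a state $x$ and descends at every $i>x$. Then $b^k_i=d^k_i$ for $i>x$. Subtracting (11) at $i$ from (11) at $i-1$ gives
$$
d^{k+1}_i=\mathbb E\,b^k_{\max(i-N,\,x)}\qquad(i>x).\tag{12}
$$

### D.1 Proof of Theorem 4.1

Let $q=\Pr(N\ge1)$ and $\mu=\mathbb EN$. The hypothesis means that $q<\mu$. We first prescribe a sequence of policies, and then construct a mirror map that generates it.

**Step 1: the prescribed policies.** Work on the chain $\{0,1,2,\dots\}$ with $U^0(i)=\max(L-i,0)$, where the positive even integer $L$ is fixed in Step 2. Thus $d^0_i=1$ for $1\le i\le L$, and $d^0_i=0$ otherwise.

We maintain a *pivot* $x_k$ such that $d^k$ is nonnegative, nondecreasing on $i\le x_k$, and nonincreasing on $i\ge x_k$. Start with $x_0=1$, and write $m_k=d^k_{x_k}$. Define $\pi_{k+1}$ as follows.

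- A state $i>x_k$ descends.
- A state $i\le x_k$ moves to $x_k$ at cost $\sum_{j=i}^{x_k}d^k_j\ge0$. In particular, the pivot loops at cost $m_k$.

At iteration $k$, each prescribed action has the same price as descending. Hence $b^k=d^k$. For $i\le x_k$, (11) reads $U^{k+1}(i)-U^k(i)=qd^k_i+(\mu-q)m_k$. Together with (12), this gives
$$
d^{k+1}_i=(1-q)d^k_i+qd^k_{i-1}\quad(i\le x_k),\qquad d^{k+1}_i=\mathbb E\,d^k_{\max(i-N,\,x_k)}\quad(i>x_k).\tag{13}
$$
So $d^{k+1}$ is nonnegative, nondecreasing on $i\le x_k$, and nonincreasing on $i>x_k$. Choose $x_{k+1}\in\{x_k,x_k+1\}$ to maximize it. This preserves the invariant, and $m_{k+1}\le m_k$.

By (13), $d^{k+1}_i\le d^k_i$ for $i\le x_k$. Since the pivot never decreases, $d^l_i\le d^k_i$ for all $l\ge k$ and $i\le x_k$. At iteration $l\ge k$, the price of the move prescribed at time $k$ from a state $i\le x_k$ exceeds the price of descending by $\sum_{j=i}^{x_k}(d^k_j-d^l_j)\ge0$. Therefore:

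(P) *An action that has been used is never again cheaper than descending.*

**Step 2: the slope survives.** Let $X_k\sim\mathrm{Bin}(k,q)$, and let $Z_k$ be a sum of $k$ independent copies of $N$. We claim that for all integers $i$,
$$
m_k-d^k_{\min(i,x_k)}\le\Pr(X_k\ge i),\qquad m_k-d^k_{\max(i,x_k)}\le\Pr(Z_k<i-L).\tag{14}
$$
Both inequalities hold at $k=0$. If they hold at $k$, then (13) gives
$$
m_k-d^{k+1}_i\le\begin{cases}\Pr(X_{k+1}\ge i),&i\le x_k,\\ \Pr(Z_{k+1}<i-L),&i>x_k.\end{cases}\tag{15}
$$
At time $k+1$, the first left side in (14) vanishes unless $i<x_{k+1}$, which implies $i\le x_k$. The second vanishes unless $i>x_{k+1}$, which implies $i>x_k$. Since $m_{k+1}\le m_k$, (15) completes the induction.

Fix $v\in(q,\mu)$. Apply (15) at $i=\lceil v(k+1)\rceil+L/2$, use $m_{k+1}\ge d^{k+1}_i$, and sum over $k$:
$$
1-m_T\le\sum_{k\ge1}\Big[\Pr\big(X_k\ge vk+L/2\big)+\Pr\big(Z_k<vk-L/2\big)\Big].
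$$
For $L=0$, both probabilities decay exponentially in $k$ by Chernoff's bound. For $Z_k$ this needs only $N\ge0$ and $v<\mu$. By dominated convergence, the sum tends to zero as $L\to\infty$. Fix $L$, depending only on the law of $N$, such that $m_T\ge1/2$ for all $T$.

**Step 3: a finite MDP.** Fix $T$ and keep the states $\{0,\dots,T+1\}$. This set is closed under $\pi_1,\dots,\pi_{T+1}$, because $x_k\le k+1$. The action set is $\{*,0,1,\dots,T+2\}$.

- Actions $*$ and $0$ descend.
- For $0\le k\le T$, action $k+1$ is the action prescribed by $\pi_{k+1}$.
- Action $T+2$ moves to state $T+1$ at zero cost, which makes the MDP communicating.

Let $\varepsilon=1/((T+1)(T+3))$. At every state, add $(T+1-a)\varepsilon$ to the cost of each action $a\in\{0,\dots,T+1\}$. Write $e_a$ for the vertices of the simplex, and take $\pi_0=e_0$ and $\pi^*=e_*$.

Along the prescribed run $\pi_k=e_k$, the added costs only shift $U^k$ by a constant. By (P) and the ties in Step 1, for every state $s$ and every $k\le T$,
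$$
Q^k(s,a)-Q^k(s,k+1)\le-\varepsilon\quad(0\le a\le k),\qquad Q^k(s,*)-Q^k(s,k+1)\le T\varepsilon.\tag{16}
$$

**Step 4: the mirror map.** We first show that any positive numbers $D_{a,b}$, $a\ne b$, are the values $D_h(e_a,e_b)$ of some smooth strongly convex $h$ on $\mathbb R^{\mathcal A}$. Take $0<\kappa<\min_{a\neq b} D_{a,b}$ and define
$$
h_0(p)=\max_b\Big\{-\sum_{a\ne b}(D_{a,b}-\kappa)\,p_a\Big\}.
$$
At $e_b$, the $b$-th linear function is zero and all the others are negative. So $h_0$ is linear near each vertex. Convolve $h_0$ with a smooth symmetric probability density of small support, which changes nothing near the vertices, and add $\frac\kappa2\|p\|_2^2$. The resulting $h$ has the required divergences.

Put $D_{a,a}=0$. With $\eta=1$, the first-order optimality condition shows that (1) maps $e_k$ to $e_{k+1}$ if, for all $a\ne k+1$,
$$
Q^k(s,a)-Q^k(s,k+1)\le\langle\nabla h(e_{k+1})-\nabla h(e_k),\,e_a-e_{k+1}\rangle=D_{a,k}-D_{a,k+1}-D_{k+1,k}.\tag{17}
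$$
For distinct numbered actions $a,b$, choose
$$
D_{a,b}=\begin{cases}\varepsilon/4,&a\le b+1,\\(a-b)M,&a\ge b+2,\end{cases}\qquad D_{*,b}=(T+3-b)(T+1)\varepsilon,\qquad D_{a,*}=1.
$$
The right side of (17) is then:

- at least $-\varepsilon/2$ for $a\le k$;
- equal to $(T+\frac34)\varepsilon$ for $a=*$;
- at least $M-\varepsilon/2$ for $a\ge k+2$.

By (16), all the inequalities (17) hold strictly once $M$ is large. So Algorithm 1 generates the prescribed policies.

We have $D_{*,0}=1$, hence $1\le R\le L+1$. The policy $\pi_{T+1}$ loops at $x_T$ at cost $m_T\ge1/2$. This proves the theorem at $\gamma=1$, with $C_N=L+1$.

Along the prescribed policies, $Q^k$ is continuous in $\gamma$, since $\mathbb EN<\infty$. The finitely many strict inequalities (17) therefore persist for $\gamma$ close to one. The values of $V^*$, $R$ and the loop cost do not change. ∎

### D.2 Proof of Theorem 4.3

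Use the chain $\{0,\dots,T+1\}$. The first action descends. The second action is a loop of cost $c_i$ at each state $i\ge1$, and a move to $T+1$ of cost one at state $0$. Let $\pi_0=\pi^*$ descend everywhere, so that $\delta=0$.

**(a)** Assume first that $\Pr(N=0)>0$. Let $U^0(i)=2^{-i}$, so that $R\le1$. Prescribe that at iteration $k$, state $k+1$ loops and all higher states descend. Define the costs recursively by $c_{k+1}=d^k_{k+1}-\varepsilon$. By (12), the numbers $d^k_i$ with $i>k$ do not depend on the choices that are left unprescribed.

Consider $\varepsilon=0$ on the infinite chain, and put $f_k(j)=d^k_{k+1+j}$ for $j\ge0$. Then
$$
f_0(j)=2^{-j-1},\qquad f_{k+1}(j)=\mathbb E\,f_k\big(\max(j+1-N,0)\big).
$$
Since $\Pr(N=0)>0$, each $f_k$ is strictly decreasing. Since $\Pr(N\ge1)>0$, we also have $f_{k+1}(j)>f_k(j+1)$. So $d^k_i$ increases strictly in $k$ until $k=i-1$.

By continuity, for all small $\varepsilon>0$ we have $c_i\in(0,1)$, $d^k_i<c_i$ for $k<i-1$, and $d^{i-1}_i>c_i$. Thus every prescribed action is strictly cheaper than its alternative. For large $\eta$, TD-PQA takes these actions with probability one.

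It remains to bound $c_{T+1}$. Let $N_1,N_2,\dots$ be independent copies of $N$, and set $H_0=0$ and $H_{k+1}=\max(H_k+1-N_{k+1},0)$. Then $f_T(0)=\mathbb Ef_0(H_T)$. Reversing the order of the increments gives
$$
f_T(0)\ge\tfrac12\Pr(H_T=0)\ge\tfrac12\rho,\qquad\rho:=\Pr\big(N_1+\dots+N_l\ge l\text{ for all }l\ge1\big).
$$
A random walk with positive drift stays nonnegative with positive probability, so $\mathbb EN>1$ implies $\rho>0$. For small $\varepsilon$, the error of $\pi_{T+1}$ is at least $c_{T+1}\ge\rho/4$.

If $\Pr(N=0)=0$, choose $\theta\in(1/\mathbb EN,1)$ and let $N'\sim\mathrm{Bin}(N,\theta)$ given $N$. Then $\mathbb EN'>1$ and $\Pr(N'=0)>0$. Take the example for $N'$, replace $P(\cdot|s,a)$ by $(1-\theta)\mathbf 1_{\{s\}}+\theta P(\cdot|s,a)$, and multiply the costs by $\theta$.

The new Bellman operators are $(1-\theta)I+\theta\mathcal T^\pi$. So the critic with law $N$ on the new MDP equals the critic with law $N'$ on the old one. Price differences and loop costs are multiplied by $\theta$, and the claim follows.

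**(b)** Choose $\gamma<1$ with $\gamma^{2T+2}\ge1/2$. Let $c_i=\gamma^{2i}$ and $U^0=\mathbf 1_{\{0\}}$, so that $R=1$. At iteration $0$, the loop at state $1$ has price $\gamma^2$, while descending has price $\gamma$.

Suppose that $\pi_k$ loops at state $k$ with probability one. Then descending from $k+1$ has price $y=\gamma c_k/(1-\gamma)$. Since $c_{k+1}\le(1-\gamma)y$, we have $U^k(k+1)\le y$, whatever $\pi_k$ does at $k+1$. The loop at $k+1$ therefore has price at most
$$c_{k+1}+\gamma y=y-\gamma(1-\gamma)c_k.$$
For large $\eta$, induction shows that $\pi_{k+1}$ loops at $k+1$ with probability one for all $k\le T$. The error of $\pi_{T+1}$ is at least $c_{T+1}\ge1/2$. ∎
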